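# A DIMENSION-FREE FULL-NEWTON STEP FEASIBLE INTERIOR-POINT ALGORITHM FOR COMPLEMENTARITY PROBLEMS WITH AN ARBITRARY $Z$-MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a full-Newton step feasible interior-point algorithm with the constant update parameter $\theta=1/4$ for horizontal linear complementarity problems that can be written as $s=Mx+q$ with an arbitrary $Z$-matrix $M$. The matrix need not be sufficient, or even $P_0$. From any strictly feasible pair $(\bar x,\bar s)$, the algorithm finds the least solution with componentwise error at most $\varepsilon\bar x$ in $\lceil 3.5\log(\mu^0/\varepsilon)\rceil$ steps, where $\mu^0=1+\max_i(-q_i)_+/\bar s_i$. The bound contains no dimension, handicap or condition number of $M$. It also holds for nonlinear problems whose Jacobian is a $Z$-matrix and is entrywise nonincreasing. We then prove two limits, assuming that some polynomial-time problem cannot be decided in polylogarithmic space. If the starting point is withheld, or if $Z$-matrices are replaced by hidden $Z$-matrices, then no deterministic method whose iterations run in polylogarithmic space reaches accuracy $n^{-4}$ in polylogarithmically many iterations, even on well-scaled triangular problems.

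**Keywords.** Horizontal linear complementarity problem; Interior-point method; Full-Newton step; $Z$-matrix; Dimension-free iteration complexity.

## 1. INTRODUCTION

For $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for vectors $x,s$ with
$$Qx+Rs=b,\qquad xs=0,\qquad (x,s)\ge0, \tag{P}$$
where the product is taken componentwise. If $R$ is invertible, the linear equations read $s=Mx+q$ with $M=-R^{-1}Q$ and $q=R^{-1}b$, and (P) is a standard linear complementarity problem (LCP). A pair $(x,s)\ge0$ is *feasible* if it satisfies these equations, and *strictly feasible* if it is also positive. We call $(x,s)\ge0$ an *$\varepsilon$-solution* if $\|s-Mx-q\|_\infty\le\varepsilon$ and $x^Ts\le\varepsilon$.

We study the case in which $M$ is a *$Z$-matrix*, that is, $M_{ij}\le0$ for $i\ne j$, and denote it by $Z$-HLCP. This classical family [5] contains the problems with a nonsingular $M$-matrix (a $Z$-matrix with a nonnegative inverse). It also contains problems with several isolated solutions, for which the usual Newton system can be singular.

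Most of the theory of interior-point methods (IPMs) for (P) concerns $P_*(\kappa)$-matrices, defined by
$$(1+4\kappa)\sum_{x_i(Mx)_i>0}x_i(Mx)_i+\sum_{x_i(Mx)_i<0}x_i(Mx)_i\ge0\qquad\text{for all }x.$$
The least such $\kappa\ge 0$ is the handicap. Kojima et al. [11] showed that $O((1+\kappa)\sqrt n)$ iterations halve the gap $x^Ts$. Ma et al. [15] recently obtained $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$, and E.-Nagy and Végh [6] gave an algorithm that depends on the best handicap attainable by rescaling.

Zhang et al. [21], following Roos et al. [18], analyzed a full-Newton step method for $P_*(\kappa)$-HLCP based on a kernel function with linear growth. Their proof uses the update parameter $\theta=2/(5(3+4\kappa)\sqrt n)$. Their experiments, however, use constants such as $\theta=0.2$, and the reported iteration counts grow only slowly with $n$. They also propose an infeasible version as future work. This raises two questions. For which problems can full steps be combined with a constant $\theta$? When they can, is the feasible starting point only a convenience?

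For a general $Z$-matrix, Chandrasekaran's method [3] solves up to $n$ linear systems. The problem is also a linear program [5, 16], which gives an iteration bound with the usual factor $\sqrt n$. Faster methods are known under stronger assumptions. Vladu [20] proved an $\tilde O(n^{1/3})$ iteration bound for symmetric $M$-matrices, and Chen et al. [4] solved the graph Laplacian case in nearly linear time. Fast algorithms for scaling $M$-matrices and solving their linear systems are given in [1, 13]. We know of no earlier iteration bound for all $Z$-matrices that is polylogarithmic in $n$.

We answer both questions for $Z$-HLCP, the second one conditionally.

1. With a new search direction, one full step per update and $\theta=1/4$ suffice for every $Z$-matrix and every strictly feasible start, however badly centered. The result extends to maps with an entrywise nonincreasing $Z$-Jacobian (Theorem 3.4). In the linear case the total work is almost linear in the size of $M$, up to logarithms of the accuracy and of the scaling of the start (Theorem 3.7).
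2. Assume that $\mathsf P$ is not contained in polylogarithmic space. Then no deterministic infeasible method with polylogarithmic-space iterations has a comparable bound, even when a well-scaled strictly feasible point is known to exist. Nor does any such feasible method for hidden $Z$-matrices (Theorem 4.6).

The classes of $Z$-matrices and $P_*(\kappa)$-matrices are incomparable, and we do not improve the bounds for general $P_*(\kappa)$-HLCP.

The main idea is to scale the Newton system by the displacement $\bar x-x$ from the starting point. A general $Z$-matrix satisfies no maximum principle, but this scaling makes our Newton matrix diagonally dominant. Two ingredients have precedents. Etessami et al. [8] analyzed Newton's method for probabilistic polynomial systems by measuring the error against the difference between a known upper bound and the least solution. Evaluating the Jacobian at a second point recalls the Newton–Fourier method [17]. Our hard instances use the arithmetization of circuits from [10, 14]; see [9] for its use with small-space verifiers.

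Section 2 states the algorithm and Section 3 analyzes it. Section 4 contains examples and the hard instances. Section 5 lists open questions.

Products, quotients, minima, absolute values and inequalities between vectors are componentwise, as are absolute values of matrices and inequalities between them. We write $u_+=\max(u,0)$ and $e=(1,\dots,1)^T$. The symbols $u_B$ and $J_{BB}$ denote restrictions to an index set $B$. Logarithms are natural.

## 2. THE FULL-NEWTON STEP FEASIBLE IPM FOR $Z$-HLCP

This section recalls the least solution, which takes over the role of the central path, and then defines the search directions and the algorithm.

### 2.1. The least solution and the new search directions

The proofs are the same for the more general problem
$$s=F(x),\qquad xs=0,\qquad (x,s)\ge0.$$
We are given $\bar x>0$ and a map $F$ that is continuously differentiable on $\Omega=\{x:0\le x\le\bar x\}$. We assume:

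- **(A1)** $\bar s:=F(\bar x)>0$.
- **(A2)** $F'(x)$ is a $Z$-matrix for every $x\in\Omega$.
- **(A3)** $F'(u)\ge F'(v)$ whenever $u\le v$ in $\Omega$.

Put $q:=F(0)$. For $Z$-HLCP we have $F(x)=Mx+q$, so (A2) and (A3) hold automatically.

Let $u\le v$ in $\Omega$. Integrating $F'$ along the segment from $u$ to $v$ gives
$$F'(v)(v-u)\le F(v)-F(u)\le F'(u)(v-u) \tag{2.1}$$
and
$$u_i=v_i\ \Longrightarrow\ F_i(u)\ge F_i(v). \tag{2.2}$$

The next two lemmas are classical. We include their short proofs.

**Lemma 2.1** ([5]). *Let $K$ be a $Z$-matrix with $Kd>0$ for some $d>0$. Then $K$ is invertible and $K^{-1}\ge0$. In particular, $K^{-1}c>0$ whenever $c>0$.*

*Proof.* The diagonal of $K$ is positive, and
$$\operatorname{diag}(K_{ii}d_i)^{-1}K\operatorname{diag}(d)=I-A$$
with $A\ge0$ and $\|A\|_\infty<1$. Hence $(I-A)^{-1}=\sum_{k\ge0}A^k\ge I$. □

**Lemma 2.2** ([19]). *The set $\mathcal F=\{x\in\Omega:F(x)\ge0\}$ has a least element $x^*$, and $x^*F(x^*)=0$.*

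*Proof.* The set is nonempty and compact, and (2.2) shows that it is closed under componentwise minima. A minimizer $x^*$ of $e^Tx$ over $\mathcal F$ is therefore its least element. If $x_i^*>0$ and $F_i(x^*)>0$, then by (2.2) a small decrease of $x_i^*$ preserves feasibility, a contradiction. □

In the linear case $x^*$ lies below every feasible $x$, including those outside $\Omega$, because $\min(x,\bar x)\in\mathcal F$.

We call $x$ *admissible* if $0<x<\bar x$ and $s:=F(x)>0$. For an admissible $x$ and a parameter $\mu>0$, define
$$d:=\bar x-x,\qquad \tau:=\frac{\mu}{2+\mu},\qquad y:=(x-\tau d)_+,\qquad B:=\{i:y_i>0\}, \tag{2.3}$$
and
$$J:=F'(y),\qquad h_i:=\begin{cases}\dfrac{\tau d_i}{1+\tau},& i\in B,\\[2mm] 0,& i\notin B.\end{cases} \tag{2.4}$$
The search directions are given by
$$\begin{cases}\Delta s=J\Delta x,\\ s\Delta x+h\Delta s=-hs.\end{cases} \tag{2.5}$$
For $Z$-HLCP the first equation is $Q\Delta x+R\Delta s=0$. The second is the Newton equation for $xs=0$, with the coefficient $x$ replaced by the smaller vector $h$. The full step is
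$$x^+:=x+\Delta x,\qquad s^+:=F(x^+).$$
In the linear case $s^+=s+\Delta s$.

### 2.2. Generic full-Newton step feasible IPM for $Z$-HLCP

For admissible $x$ we use the proximity measure
$$\delta(x):=\max_i\frac{x_i-x_i^*}{\bar x_i-x_i}\ \ge 0.$$
It compares the distance still to be covered with the distance already covered. The algorithm never evaluates $\delta(x)$. We will show that $\mu$ is always an upper bound for it.

> **Algorithm 1: A full-Newton step IPM with a constant update**
>
> **Input:**
> - accuracy parameter $0<\varepsilon<1$;
> - update parameter $\theta=1/4$;
> - a point $\bar x>0$ with $\bar s=F(\bar x)>0$.
>
> **begin**
> - $\mu:=\mu^0:=1+\max_i(-q_i)_+/\bar s_i$;
> - $x:=\mu^0\bar x/(1+\mu^0)$; $s:=F(x)$;
> - **while** $\mu>\varepsilon$
>   - compute $J$ and $h$ from (2.3) and (2.4), and solve (2.5);
>   - $x:=x+\Delta x$; $s:=F(x)$;
>   - $\mu:=(1-\theta)\mu$;
> - **end**
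>
> **end**

## 3. ANALYSIS OF THE ALGORITHM

We show that the full step is always strictly feasible and that it reduces the bound on $\delta$ by the factor $3/4$. The iteration bound follows. We then allow inexact steps and estimate the total work.

Throughout, $x$ is admissible and $w:=-\Delta x$. System (2.5) is equivalent to
$$w_i=0\quad(i\notin B),\qquad Kw_B=s_B,\qquad\text{where } K:=J_{BB}+\operatorname{diag}(s_B/h_B). \tag{3.1}$$
If $B$ is empty, the step is zero and all statements about $K$ are vacuous.

### 3.1. Feasibility of the full-Newton step

**Lemma 3.1.** *For every $\mu>0$, the matrix $K$ is invertible and $K^{-1}\ge0$. The point $x^+$ is admissible, and $y\le x^+\le x$.*

*Proof.* Since $y\le x$ and $d>0$, assumption (A3) and (2.1) give
$$Jd\ge F'(x)d\ge\bar s-s. \tag{3.2}$$
The off-diagonal entries of $J$ are nonpositive, so $J_{BB}d_B\ge(Jd)_B$. Therefore
$$Kd_B\ge\bar s_B-s_B+\frac{1+\tau}{\tau}s_B=\bar s_B+\frac{s_B}{\tau}>0. \tag{3.3}$$
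By Lemma 2.1, $K^{-1}\ge0$ and $w_B>0$. Also $K(\tau d_B-w_B)\ge\tau\bar s_B>0$, so $w_B<\tau d_B$. Thus $x_i^+>y_i>0$ for $i\in B$, while $x_i^+=x_i>0=y_i$ for $i\notin B$.

By (2.1) and (A3),
$$s^+\ge s-F'(x^+)w\ge s-Jw.$$
For $i\in B$, (3.1) gives $s_i-(Jw)_i=s_iw_i/h_i>0$. For $i\notin B$ we have $w_i=0$ and $w\ge0$, so $(Jw)_i\le0$ and $s_i^+\ge s_i>0$. □

### 3.2. Global linear convergence of the full-Newton step

The following lemma bounds the step from below, in every coordinate at once.

**Lemma 3.2.** *If $\delta(x)\le\mu$, then*
$$w\ge\frac{z}{2(1+\mu)},\qquad\text{where } z:=(x-x^*-\tau d)_+.$$

*Proof.* Since $x^*\ge0$, we have $z=(y-x^*)_+$. In particular, $z$ vanishes outside $B$. Because $K^{-1}\ge0$, it suffices to prove
$$Kz_B\le2(1+\mu)s_B. \tag{3.4}$$
Fix $i\in B$. If $z_i=0$, then $(Kz_B)_i\le0$, since $K$ is a $Z$-matrix. So assume $z_i>0$.

Let $u:=y-z=\min(y,x^*)$. Then $u\le x^*$ and $u_i=x_i^*$, so (2.2) gives $F_i(u)\ge F_i(x^*)\ge0$. Applying (2.1) to $u\le y$, we obtain
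$$(Jz)_i\le F_i(y)-F_i(u)\le F_i(y).$$

Next, $x-y\le\tau d$, with equality in coordinate $i$. Using (2.1), (A2) and (3.2) in turn,
$$s_i-F_i(y)\ge\big(F'(x)(x-y)\big)_i\ge\tau\big(F'(x)d\big)_i\ge-\tau s_i.$$
Hence $(Jz)_i\le(1+\tau)s_i$.

Finally, $\delta(x)\le\mu$ implies $z_i\le(\mu-\tau)d_i$. Thus
$$(Kz_B)_i=(Jz)_i+\frac{(1+\tau)s_iz_i}{\tau d_i}\le(1+\tau)s_i\Big(1+\frac{\mu-\tau}{\tau}\Big)=2(1+\mu)s_i,$$
where we used $(1+\tau)/\tau=2(1+\mu)/\mu$. This proves (3.4). □

**Lemma 3.3.** *If $\delta(x)\le\mu$, then $\delta(x^+)\le\frac34\mu$.*

*Proof.* Fix $i$, and put $t:=(x_i-x_i^*)/d_i\le\mu$ and $a:=w_i/d_i\ge0$. We must show that $(t-a)/(1+a)\le\frac34\mu$, that is,
$$t-\big(1+\tfrac34\mu\big)a\le\tfrac34\mu.$$
Lemma 3.2 gives $a\ge(t-\tau)/(2+2\mu)$. So the left side is at most $t-c(t-\tau)$, where
$$c:=\frac{4+3\mu}{8(1+\mu)}<1.$$
This expression increases with $t$. Since $\mu-\tau=\mu(1+\mu)/(2+\mu)$, it is at most
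$$\mu-c(\mu-\tau)=\mu-\frac{\mu(4+3\mu)}{8(2+\mu)}\le\tfrac34\mu.\qquad□$$

### 3.3. Iteration bound

Let $(x^k,s^k)$ be the pair after $k$ iterations, and let $\mu^k:=(3/4)^k\mu^0$. Put
$$C:=\sum_{i=1}^n\bar x_i\Big((q_i)_++\big(F'(0)_{ii}\big)_+\,\bar x_i\Big).$$
We can now state the main result.

**Theorem 3.4.** *Assume (A1)–(A3). In particular, the problem may be any $Z$-HLCP with a strictly feasible pair $(\bar x,\bar s)$. Then Algorithm 1 is well defined, all its iterates are strictly feasible, and*
$$0\le x^k-x^*\le\mu^k\bar x,\qquad (x^k)^Ts^k\le C\mu^k. \tag{3.5}$$
*It stops after at most*
$$\Big\lceil 3.5\log\frac{\mu^0}{\varepsilon}\Big\rceil$$
*full-Newton steps, and its output satisfies $0\le x-x^*\le\varepsilon\bar x$.*

*Proof.* By (A3), each function $t\mapsto F_i(t\bar x)$ is concave on $[0,1]$. Hence
$$F(x^0)\ge\frac{\mu^0\bar s+q}{1+\mu^0}>0,$$
and $x^0$ is admissible. Moreover $x^0-x^*\le x^0=\mu^0(\bar x-x^0)$, so $\delta(x^0)\le\mu^0$. By Lemmas 3.1 and 3.3, every $x^k$ is admissible and $\delta(x^k)\le\mu^k$. This gives the first part of (3.5). The step count follows from $1/\log(4/3)<3.5$.

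For the gap, put $\lambda_i:=(F'(0)_{ii})_+$. If $x_i^*=0$, then $x_i^k\le\mu^k\bar x_i$, and (2.1) and (A2) give $s_i^k\le(q_i)_++\lambda_i\bar x_i$. If $x_i^*>0$, then $F_i(x^*)=0$, so
$$s_i^k\le\big(F'(0)(x^k-x^*)\big)_i\le\lambda_i\mu^k\bar x_i,$$
while $x_i^k\le\bar x_i$. Summing the products $x_i^ks_i^k$ completes the proof. □

In the linear case one can also recover $x^*$ exactly. If an $\varepsilon$-solution is enough, the start need not be interior.

**Corollary 3.5.** *Consider a $Z$-HLCP.*

*(a) Run Algorithm 1 from a strictly feasible pair, and let $S=\{i:x_i^*>0\}$. Once $\mu^k<\min_{i\in S}x_i^*/\bar x_i$, one more linear system gives $x^*$ exactly.*

*(b) Let a feasible point $\hat x$ be given, and let $U\ge1$ bound $\|\hat x\|_\infty$, $\|M\|_\infty$ and $\|q\|_\infty$. For $0<\varepsilon\le1/2$, an $\varepsilon$-solution can be found in $O(\log(nU/\varepsilon))$ full-Newton steps.*

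*Proof.* (a) By (3.5), $S=\{i:x_i^k>\mu^k\bar x_i\}$. We have $\bar x-x^*>0$ and $M_{SS}(\bar x-x^*)_S\ge\bar s_S>0$. By Lemma 2.1, $M_{SS}$ is invertible, and $x_S^*=-M_{SS}^{-1}q_S$.

(b) Replace $q$ by $q+\varepsilon e$ and take $\bar x=\hat x+\varepsilon e/(2U)$. Then $\bar s\ge\varepsilon e/2$, $\mu^0\le1+2U/\varepsilon$ and $C\le8nU^3$. Apply Theorem 3.4 with accuracy $\varepsilon/(8nU^3)$. □

### 3.4. Inexact steps and total work

In this subsection $F(x)=Mx+q$. Put
$$\Gamma:=\max\Big\{2,\ \max_i\frac{(|M|\bar x)_i}{\bar s_i}\Big\},\qquad \alpha:=\frac{\varepsilon}{72},\qquad \rho:=\frac{\alpha}{\Gamma}.$$
Since $-q=M\bar x-\bar s$, we have $\mu^0\le\Gamma$. An error in the step can be repaired by moving slightly back toward $\bar x$.

**Lemma 3.6.** *Let $\delta(x)\le\mu$ and $\mu\ge\varepsilon$. If $|\tilde x-x^+|\le\rho d$, then $x':=(1-\alpha)\tilde x+\alpha\bar x$ is admissible and $\delta(x')\le\frac45\mu$.*

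*Proof.* Since $x^+>0$, $s^+>0$ and $d\le\bar x$,
$$x'>(\alpha-\rho)\bar x\ge0,\qquad Mx'+q>\alpha\bar s-\rho|M|\bar x\ge0.$$
Since $d\le\bar x-x^+$,
$$\bar x-x'\ge(1-\alpha)(1-\rho)(\bar x-x^+)\ge\Big(1-\frac{\varepsilon}{36}\Big)(\bar x-x^+)>0.$$
So $x'$ is admissible. For every admissible $u$ we have $1+\delta(u)=\max_i(\bar x_i-x_i^*)/(\bar x_i-u_i)$. Lemma 3.3 therefore gives
$$1+\delta(x')\le\frac{1+\frac34\mu}{1-\varepsilon/36}\le1+\tfrac45\mu.$$
The last inequality is equivalent to $\varepsilon/36\le\mu/(20+16\mu)$, which holds because $\varepsilon\le\min\{1,\mu\}$. □

We use the following result of Ahmadinejad et al. [1, Theorem 2]. Let $A\ge0$ have order $n$, at most $N$ nonzero entries and spectral radius below one. Let $\Lambda$ bound both $\|(I-A)^{-1}\|_1$ and $\|(I-A)^{-1}\|_\infty$. Then a randomized algorithm constructs, with high probability, a solver that maps $c$ to a vector $\tilde\xi$ with
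$$\mathbb E\|c-(I-A)\tilde\xi\|_2\le\varepsilon'\|c\|_2.$$
Constructing and applying the solver takes $(N+n)^{1+o(1)}\log^{O(1)}(\Lambda/\varepsilon')$ operations.

**Theorem 3.7.** *Let $M$ be any $Z$-matrix, given by its $N$ nonzero entries, and let a strictly feasible pair $(\bar x,\bar s)$ be given. A strictly feasible $x$ with $0\le x-x^*\le\varepsilon\bar x$ can be computed in an expected number of*
$$(N+n)^{1+o(1)}\log^{O(1)}(\Gamma/\varepsilon)$$
*arithmetic operations.*

*Proof.* Run Algorithm 1 with $\theta=1/5$, replacing $x^+$ by the point $x'$ of Lemma 3.6. There are $O(\log(\Gamma/\varepsilon))$ iterations.

In (3.1), substitute $w_B=d_B\xi$ and divide row $i$ by $K_{ii}d_i$. The system becomes $(I-A)\xi=c$ with $A\ge0$. By (3.3) and $\tau<1$,
$$\frac{s_i}{\tau}\le(Kd_B)_i\le K_{ii}d_i\le\Gamma\bar s_i+\frac{2s_i}{\tau}\le\Gamma(Kd_B)_i.$$
Hence $\|c\|_\infty\le1$ and $\|A\|_\infty\le1-1/\Gamma$. After padding with zeros to order $n$, we have $\|(I-A)^{-1}\|_\infty\le\Gamma$ and may take $\Lambda=n\Gamma$.

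A residual of maximum norm at most $\rho/\Gamma$ gives the accuracy required in Lemma 3.6. With $\varepsilon'=\rho/(4\Gamma\sqrt n)$, Markov's inequality shows that the solver achieves this with probability bounded away from zero. We check the residual and repeat if necessary. The rest of an iteration costs $O(N+n)$ operations. □

## 4. EXAMPLES AND HARD INSTANCES

We first show why a new direction is needed, and give two models in which the starting point is free. We then prove the two limits on Theorem 3.4. All examples are analytical.

### 4.1. Examples

**Example 4.1.** At a point with $xs$ proportional to $e$, after a decrease of the barrier parameter, every kernel function direction satisfies $s\Delta x+x\Delta s=-ce$ with $c>0$. Such directions can fail in two ways.

First take
$$M=\begin{bmatrix}1&-2\\-2&1\end{bmatrix},\qquad q=e,\qquad x=s=e/2.$$
The system is $\frac12(I+M)\Delta x=-ce$, which has no solution.

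Next take $n=k+1$ and a unit diagonal, with $M_{1j}=M_{j1}=-1/(2\sqrt k)$ for $j>1$ and all other entries zero. This is a positive definite $Z$-matrix, so $\kappa=0$. Choose $q$ so that $x=s=e$ is feasible. Then $c$ depends only on $\theta$ and the kernel; for the kernel of [21] it equals $2(\sqrt{1-\theta}-1+\theta)$. The solution of $(I+M)w=ce$ is nonnegative, so $w_j\ge c/2$ for all $j$, and the first row gives $w_1\ge c\sqrt k/8$. For any constant $\theta$, the full step thus leaves the orthant when $k$ is large.

Theorem 3.4 applies to both problems.

**Example 4.2.** Let $W\ge0$ and $b,c>0$, and consider
$$u=\min(c,\ Wu+b).$$
When $W$ is column stochastic, this is the clearing model of Eisenberg and Noe [7]. Here $W$ may have any spectral radius. Setting $x=c-u$ gives an LCP with $M=I-W$ and the strictly feasible pair $(\bar x,\bar s)=(c,b)$. We have $\mu^0\le\max\{1,\|c/b\|_\infty\}$. So the number of steps needed to find the greatest solution $u$ within $\varepsilon c$ has a bound that does not depend on $W$ at all.

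**Example 4.3.** Consider the mean-field equation $u=\tanh(Wu+b)$ with $W\ge0$ and $b>0$. The map
$$F(x)=x-e+\tanh\big(W(e-x)+b\big)$$
satisfies (A1)–(A3) with $\bar x=e$. Since $F_i(x)<0$ when $x_i=0$, we have $F(x^*)=0$, so $e-x^*$ solves the equation. Here $\mu^0\le1+1/\tanh(\min_ib_i)$, again independently of $W$.

### 4.2. Infeasible starts and hidden $Z$-matrices

Call an LCP of order $n$ *well scaled* if it has the following three properties.

- $M$ is lower triangular with unit diagonal.
- The entries of $M$ and $q$ are fractions in $[-1,1]$ with a common denominator at most $n$.
- There is a strictly feasible pair with all coordinates in $[n^{-2},2]$. We call such a pair a *good start*.

Such an $M$ is a $P$-matrix, so it is $P_*(\kappa)$ for some $\kappa$ [11]. If it is also a $Z$-matrix, then every good start has $\mu^0\le1+n^2$ and $C\le6n$. By Theorem 3.4, an $n^{-4}$-solution is then reached in $O(\log n)$ steps.

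If $MX=Y$ for nonsingular $M$-matrices $X$ and $Y$, then $M$ belongs to the class of *hidden $Z$-matrices* [5, 16]. These problems also have a least solution, in the variables $X^{-1}x$, so they are the natural candidates for an extension of Theorem 3.4.

We will encode a Boolean circuit in a well-scaled LCP. The difficulty is that the answer must survive errors of size $n^{-4}$ in every equation, however deep the circuit is. We therefore use a redundant encoding.

Let the circuit have $2^m$ gates, $m\ge2$, indexed by $g\in\{0,1\}^m$, with output gate $o$. Gate $g$ applies a Boolean function $\phi_g$ to two gates $g'$ and $g''$. For an input gate, $\phi_g$ is constant and $g',g''$ are arbitrary. Put $T:=(2m+1)2^m$, choose a prime $p$ with $8mT\le p\le16mT$, and let $\mathbb F$ be the field with $p$ elements. The next lemma is the arithmetization of [10, 14] in the form we need.

**Lemma 4.4.** *There are functions $f_j:D_j\to\mathbb F$ for $0\le j\le T$, where each $D_j$ is a space $\mathbb F^k$ with $k\le3m$, such that $f_0=0$ and $f_T(o)$ is the output of the circuit. For each $j\ge1$ and $z\in D_j$ there are maps $\gamma_{j,z}:\mathbb F\to D_{j-1}$ and $G_{j,z}:\mathbb F^2\to\mathbb F$, computable from the circuit in space $O(m^2)$, such that:*

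*(i) $\pi_{j,z}(r):=f_{j-1}(\gamma_{j,z}(r))$ is a polynomial in $r$ of degree at most $m$;*

*(ii) $f_j(z)=G_{j,z}(\pi_{j,z}(0),\pi_{j,z}(1))$.*

*Proof.* Set $v_0(g)=0$ and $v_t(g)=\phi_g(v_{t-1}(g'),v_{t-1}(g''))$. Then $v_{2^m}(g)$ is the value of gate $g$. Write each $\phi_g$ as a multilinear polynomial over $\mathbb F$. For $z,a,b\in\mathbb F^m$, define
$$E(z,g):=\prod_{k=1}^m\big(z_kg_k+(1-z_k)(1-g_k)\big),\qquad V_t(z):=\sum_gE(z,g)v_t(g),$$
$$H_t(z,a,b):=\sum_gE(z,g)E(a,g')E(b,g'')\,\phi_g\big(V_{t-1}(a),V_{t-1}(b)\big).$$
For $0\le l\le2m$, let $H_{t,l}$ be the sum of $H_t$ over all Boolean values of its last $l$ scalar arguments. Then $H_{t,0}=H_t$ and $H_{t,2m}=V_t$. Let $f_0,\dots,f_T$ be the list
$$V_0,\ H_{1,0},\dots,H_{1,2m},\ H_{2,0},\dots,H_{2^m,2m}.$$

For $H_{t,0}$ at $(z,a,b)$, take $\gamma(r)=(1-r)a+rb$. The restriction of $V_{t-1}$ to this line has degree at most $m$. The formula for $H_t$ defines $G$ in terms of its values at $r=0$ and $r=1$.

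For $H_{t,l}$ with $l\ge1$, let $\gamma$ append $r$ to the argument and let $G$ be addition. The degree in $r$ is at most $2$.

Evaluating these maps requires storing only $O(m)$ field elements and a counter over the gates. □

The indices of our LCPs are the triples $i=(j,z,\pi)$, where $1\le j\le T$, $z\in D_j$, and $\pi$ is a polynomial over $\mathbb F$ of degree at most $m$. Their number $n$ satisfies $p^3\le n\le2^{O(m^2)}$. We call $j$ the *level* of $i$, and we call $i$ *correct* if $\pi=\pi_{j,z}$.

For $v\in\mathbb F$, the *block* $(j,z,v)$ consists of the indices $(j,z,\pi)$ with $G_{j,z}(\pi(0),\pi(1))=v$. Order the indices lexicographically by $(j,z,v,\pi)$. Let $x[j,z,v]$ be the sum of the variables in block $(j,z,v)$. At level $0$, put $x[0,z,v]:=1$ if $v=0$ and $x[0,z,v]:=0$ otherwise. Define
$$\beta:=\frac{2m}{p},\qquad \sigma:=\frac{\beta}{4n},\qquad a_i(x):=\frac1p\sum_{r\in\mathbb F}x[j-1,\gamma_{j,z}(r),\pi(r)].$$
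Note that $T\beta\le1/4$ and $\sigma\ge2n^{-2}$. The two problems are
$$s_i=x_i-a_i(x)+\beta, \tag{I}$$
$$s_i=x_i+b_i(x)-a_i(x)+\beta, \tag{II}$$
where $b_i(x)$ is the sum of the variables that precede $i$ in its block.

**Lemma 4.5.** *Problems (I) and (II) are well scaled, and their data can be computed from the circuit in space $O(m^2)$. Moreover:*

*(a) The matrix of (I) is a $Z$-matrix.*

*(b) The matrix of (II) is hidden $Z$ and $P_*(n^3)$, and a good start for (II) can be computed in space $O(m^2)$.*

*(c) Given any $n^{-4}$-solution of either problem, the circuit outputs $1$ if and only if some variable in block $(T,o,1)$ is at least $1/2$.*

*Proof.* Statement (a), triangularity, the form of the entries and the space bound for the data follow directly from the definitions.

*A basic estimate.* Let $x\ge0$. Suppose that at level $j-1$ all incorrect variables are at most $\sigma$ and all correct variables lie in $[\ell,1]$. By Lemma 4.4(ii), block $(j-1,z',v)$ contains one correct index if $v=f_{j-1}(z')$, and none otherwise. Its sum lies in $[\ell,1+\beta/4]$ in the first case and in $[0,\beta/4]$ in the second. For $j=1$ the same holds by definition, with $\ell=1$.

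An incorrect polynomial agrees with $\pi_{j,z}$ at no more than $m$ points, and $m/p=\beta/2$. So, for indices $i$ at level $j$,
$$a_i(x)\le\tfrac34\beta\quad\text{if $i$ is incorrect},\qquad \ell\le a_i(x)\le1+\tfrac14\beta\quad\text{if $i$ is correct}. \tag{4.1}$$

*Good starts.* For (I), put $\bar x_i=1$ on correct indices and $\bar x_i=\sigma$ on the others. By (4.1), $\beta/4\le\bar s_i\le1+\beta$.

For (II), put $\bar x_i=1$ on the first index of each nonempty block and $\bar x_i=\sigma$ on the others. Then $1\le\bar x_i+b_i(\bar x)\le1+\beta/4$ and $0\le a_i(\bar x)\le1+\beta/4$, so $\frac34\beta\le\bar s_i\le2$. This start does not depend on which indices are correct, and it is computable in space $O(m^2)$.

*The matrix of (II).* Put $u_i:=x_i+b_i(x)$. Then $x=Xu$, where $X$ takes successive differences within each block. Every nonempty block sum at a positive level is a single coordinate of $u$. Hence $Mx=Yu$, where both $I-X$ and $I-Y$ are nonnegative and strictly lower triangular, with row sums at most one. So $X$ and $Y$ are nonsingular $M$-matrices and $MX=Y$.

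To bound the handicap, normalize $\|u\|_\infty=1$. Some index $i$ satisfies $|u_i|\ge1/n+\max_{l<i}|u_l|$, an empty maximum being zero. For this index, $(Xu)_i(Yu)_i\ge n^{-2}$. The negative products $(Xu)_l(Yu)_l$ sum to at least $-4n$. Thus $M$ is $P_*(n^3)$.

*Proof of (c).* Put $c_i:=a_i(x)-\beta$ for (I), and $c_i:=a_i(x)-\beta-b_i(x)$ for (II). Then $(Mx+q)_i=x_i-c_i$. An $n^{-4}$-solution therefore satisfies
$$|x_i-(c_i)_+|=\big|\min\{x_i,(Mx+q)_i\}\big|\le n^{-2}+n^{-4}\le\sigma.$$
We show by induction on $j$ that, at level $j$, incorrect variables are at most $\sigma$ and correct variables lie in $[1-2j\beta,1]$.

Apply (4.1) with $\ell=1-2(j-1)\beta$. If $i$ is incorrect, then $c_i<0$ and so $x_i\le\sigma$. If $i$ is correct, then all other indices in its block are incorrect, so $0\le b_i(x)\le\beta/4$. Hence
$$\ell-\tfrac54\beta\le c_i\le1-\tfrac34\beta,$$
which gives $\ell-2\beta\le x_i\le1$. This completes the induction.

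At level $T$, correct variables are thus at least $1/2$, and incorrect ones are at most $\sigma<1/2$. Block $(T,o,1)$ contains a correct index exactly when $f_T(o)=1$. □

Call a deterministic iterative method *standard* if its state has $n^{O(1)}$ bits, and if its initialization and each iteration can be computed from the data and the previous state in work space $\log^{O(1)}n$. Solving a rational linear system is such an operation [2]. So are matrix–vector products, rounding and ratio tests. The definition places no other restriction on the search direction, and none on the neighborhood or the path followed.

Let $\mathsf{polyL}$ be the class of problems decidable in polylogarithmic space. It is generally believed that $\mathsf P\not\subseteq\mathsf{polyL}$.

**Theorem 4.6.** *Assume $\mathsf P\not\subseteq\mathsf{polyL}$. Then no standard method finds an $n^{-4}$-solution in $\log^{O(1)}n$ iterations on either of the following classes:*

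*(a) well-scaled LCPs with a $Z$-matrix, when only $(M,q)$ is given;*

*(b) well-scaled LCPs with a hidden $Z$-matrix in $P_*(n^3)$, even when a good start is given.*

*Proof.* Suppose that such a method exists. Given a circuit, pad it to $2^m$ gates with $m\ge2$ minimal. Compose the construction of (I) or (II), the iterations of the method, and the test in Lemma 4.5(c).

Since $\log n=O(m^2)$, this is a composition of $m^{O(1)}$ maps, each computable in space $m^{O(1)}$. The intermediate results need not be stored, because each of their bits can be recomputed when it is read. The total space is therefore $m^{O(1)}$, which is polylogarithmic in the size of the circuit. Circuit evaluation is $\mathsf P$-complete under logarithmic-space reductions [12], so $\mathsf P\subseteq\mathsf{polyL}$, a contradiction. □

In case (a), one linear solve does produce a strictly feasible point, namely $2M^{-1}e$. This does not conflict with Theorem 3.4, because that point can be enormous and the error in (3.5) is measured relative to it.

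## 5. CONCLUDING REMARKS

From a strictly feasible point, a complementarity problem with any $Z$-matrix can be solved by full-Newton steps at the fixed rate $3/4$. The same holds for nonlinear maps satisfying (A1)–(A3). If $\mathsf P\not\subseteq\mathsf{polyL}$, no standard infeasible method has a comparable bound, and neither does any standard feasible method for hidden $Z$-matrices. Under that assumption, the inherently sequential part of a well-scaled $Z$-matrix problem is finding a feasible point of moderate size.

Two questions remain. Our reduction has quasi-polynomial size, and it is open whether the problems in Theorem 4.6 are $\mathsf P$-complete. The theorem also limits only the number of iterations, so it leaves open whether a feasible point of moderate size can be found in almost linear sequential time.
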